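\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\plim}{\underset{i\to\infty}{\textup{p-lim}}\;}
\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\AK}{\bar{A}}
\newcommand{\AL}{\underline{A}}
\newcommand{\avg}[1]{\langle #1\rangle_i}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{lm}[theorem]{Lemma}
\newtheorem{df}[theorem]{Definition}

\begin{document}
\title{A Short Proof of the Detection Guarantee for Time-Varying Dynamic
Watermarking,\\ with a Corrected Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic Watermarking protects a feedback loop by adding private noise to the
control input and testing the measurement residuals. For linear time-varying
(LTV) Gaussian systems with bounded coefficients and uniformly contractive
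controller and observer dynamics, Porter et al.\ state that two asymptotic
tests accept the unattacked system and reject every generalized replay attack
of non-zero power. This paper proves the guarantee from two short lemmas. The
main step compares the best predictor of the attack with a predictor built
from the observer error. We assume, as the original proof does, that the
normalized one-step gain from watermark to measurement does not average to
zero. The original statement places this condition on the unnormalized gain,
and a scalar example shows that it is false in that form. Our proof also
gives the guarantee under the original condition when the normalization is
omitted from the correlation test.
\end{abstract}

\section{Introduction}
A controller that receives its measurements over a network needs evidence that
they come from the plant. Dynamic Watermarking supplies such evidence by
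exciting the plant with a private random signal and checking the response.
Porter, Hespanhol, Aswani, Johnson-Roberson, and Vasudevan \cite{Porter}
adapted the method to linear time-varying (LTV) systems, which arise when a
vehicle model is linearized along a trajectory. Their main result
\cite[Theorem III.6]{Porter} is an asymptotic guarantee of detection. Its
proof passes through six intermediate results and an appendix of eleven more.
This paper gives a short proof and corrects one hypothesis.

\subsection{Attack Models}
In a replay attack, recorded data are substituted for the current
measurements \cite{Mo}. The \emph{generalized replay attack} of
\cite{Hespanhol,Porter} rescales the true measurement and adds the output of a
simulated closed loop. The attacker chooses the scale and the covariances of
the simulated noise. In the LTV model these covariances are bounded, but they
may be singular and may change at every step. We keep this generality.

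\subsection{Attack Detection Guarantees}
Mo and Sinopoli \cite{Mo} proposed watermarking the input as a defense against
replay. Satchidanandan and Kumar \cite{SK} proved, for several classes of
linear time-invariant (LTI) systems, that a sensor passing two tests can add
only a distortion of zero power. Under partial observation their distortion is
the one added to the innovations, whereas the guarantee studied here concerns
the signal added to the measurements. Hespanhol et al.\ \cite{Hespanhol}
treated generalized replay attacks on general LTI systems.

The closest work is \cite{Porter}, which contains the only earlier argument
for the LTV guarantee known to us. Its sequel \cite{Sequel} introduces longer
watermark delays, which we do not consider. It changes the step that
identifies the scale of the attack and reuses the rest of the argument.

\subsection{Contributions}
The first contribution is the proof. The longest part of the argument in
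\cite{Porter} shows that the observer cannot cancel a persistent attack. It
separates the two sources of attack noise, finds the smallest lag at which the
simulated process noise is visible, and estimates several families of cross
terms. We replace these steps
\cite[Theorems III.9--III.11, Lemma III.12]{Porter} by one prediction
inequality, Lemma~\ref{lm:predict}. No result of \cite{Porter} is assumed.

The second contribution concerns the statement. As printed,
\cite[Theorem III.6]{Porter} is false. It assumes that the gain $C_nB_{n-1}$
has a non-zero average, while its proof uses the corresponding property of the
normalized gain $V_nC_nB_{n-1}$. Keeping the other hypotheses, we prove the
full conclusion both for the original tests under the condition that the
original proof uses, and under the printed condition for an unnormalized
correlation test.

Section~\ref{sec:inspire} explains the idea and its sources.
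Section~\ref{sec:main} states and proves the guarantee, and
Section~\ref{sec:example} gives the counterexample. The appendix records three
textbook facts, labeled (F1)--(F3).

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$\rms{X}=(\E\|X\|^2)^{1/2}$. Time averages are abbreviated as
\[
  \avg{a_n}=\textstyle\frac1i\sum_{n=0}^{i-1}a_n,
\]
and p-lim means a limit in probability. For square matrices $M_n$, put
$M_{(n,k)}=M_n\cdots M_k$, with $M_{(k-1,k)}=I$. The letter $c$ stands for a
finite constant that may change between occurrences. It depends neither on
time indices nor on the horizon $m$ introduced below. A constant $c_m$ may
also depend on $m$. Numbered items in cited papers follow the arXiv versions.

\section{Inspiration for the Proof}\label{sec:inspire}
We follow the plan of the LTI argument in \cite{Hespanhol}, which takes the
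expectation of each test. The correlation test then shows that the true
measurement has not been rescaled, and the covariance test shows that the
attack adds no power to the residual. Two further steps are needed.

First, the tests are limits in probability, so taking expectations must be
justified. Stability cannot be used for this, since rescaling the measurement
may destabilize the loop. We use the classical second moment argument of Paley
and Zygmund. The resulting Lemma~\ref{lm:means} is an elementary case of the
equivalence of modes of convergence for Gaussian polynomials of bounded degree
\cite[Chapter 6]{Janson}.

Second, the observer reacts to the attack and may remove part of it from the
residual. The LTI covariance formula \cite[(19)]{Hespanhol} has no term for
this reaction, which is the main difficulty in \cite{Porter}. Our observation
is that an attack which leaves no trace in the residual must be predictable
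from its distant past. A stable system driven by independent noise forgets
that past, so its output can be predictable only by being small. The contrast
between these two kinds of process is familiar from the Wold decomposition.

We take three devices from \cite{Porter}: splitting the observer error in two,
cutting off the memory of the false state at a finite horizon, and the
variance estimate used when there is no attack.

\section{LTV Dynamic Watermarking}\label{sec:main}
This section recalls the model of \cite{Porter} and states the guarantee. The
proof follows the two lemmas of Section~\ref{sec:lemmas}.

The state $x_n\in\mathbb{R}^p$, its estimate $\hat x_n$, and the measurement
$y_n\in\mathbb{R}^r$ evolve according to
\begin{align}
 x_{n+1}&=A_nx_n+B_nK_n\hat x_n+B_ne_n+w_n,\label{eq:x}\\
 y_n&=C_nx_n+z_n+v_n,\label{eq:y}\\
 \hat x_{n+1}&=(\AK_n+L_nC_n)\hat x_n+B_ne_n-L_ny_n.\label{eq:xhat}
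\end{align}
The matrices are deterministic, and we set $\AK_n=A_n+B_nK_n$ and
$\AL_n=A_n+L_nC_n$. The watermark is $e_n\in\mathbb{R}^q$. A generalized
replay attack with scaling factor $\alpha\in\mathbb{R}$ and false state
$\xi_n$ is given by
\begin{align}
 v_n&=\alpha(C_nx_n+z_n)+C_n\xi_n+\zeta_n,\label{eq:v}\\
 \xi_{n+1}&=\AK_n\xi_n+\omega_n.\label{eq:xi}
\end{align}
As in the proofs of \cite{Porter}, we take $x_0=\hat x_0=\xi_0=0$, and the
noise vectors $e_n,w_n,z_n,\omega_n,\zeta_n$, $n\ge0$, are mutually
independent, centered, and Gaussian. Their covariances are $\Sigma_e$,
$\Sigma_{w,n}$, $\Sigma_{z,n}$, $\Sigma_{\omega,n}$, and $\Sigma_{\zeta,n}$,
with $\Sigma_e$ and $\Sigma_{z,n}$ invertible. Every signal is a linear
function of finitely many noise vectors, and so is centered Gaussian. We put
$e_{-1}=0$ and $B_{-1}=0$, which affects no limit.

The observer error $\delta_n=\hat x_n-x_n$ equals
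$\bar\delta_n+\hat\delta_n$, where $\bar\delta_0=\hat\delta_0=0$ and
\begin{align}
 \bar\delta_{n+1}&=\AL_n\bar\delta_n-w_n-L_nz_n,\label{eq:dbar}\\
 \hat\delta_{n+1}&=\AL_n\hat\delta_n-L_nv_n.\label{eq:dhat}
\end{align}
Accordingly, the residual $s_n=C_n\hat x_n-y_n$ is the sum of a nominal part
and a part due to the attack:
\begin{equation}
 \bar s_n=C_n\bar\delta_n-z_n,\qquad u_n=C_n\hat\delta_n-v_n.\label{eq:split}
\end{equation}
The normalization factor is
\begin{equation}
 V_n=\big(C_n\E[\bar\delta_n\bar\delta_n^\T]C_n^\T+\Sigma_{z,n}\big)^{-1/2}.
 \label{eq:V}
\end{equation}
Since $z_n$ is independent of $\bar\delta_n$, the vector $V_n\bar s_n$ has
covariance $I_r$. The following bounds are contained in
\cite[Assumptions III.1, III.3, III.4]{Porter}.

\begin{asmp}\label{as:bounds}
For some $\rho\in(0,1)$ and all $n$, $\|\AK_n\|\le\rho$ and
$\|\AL_n\|\le\rho$. The matrices $B_n,C_n,L_n,V_n$ and all noise covariances
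are bounded uniformly in $n$.
\end{asmp}

To treat both versions of the correlation test together, fix a bounded
deterministic sequence $W_n\in\mathbb{R}^{r\times r}$. The test statistics are
\begin{equation}
 F_i=\avg{W_ns_ne_{n-1}^\T},\qquad G_i=\avg{V_ns_ns_n^\T V_n^\T}.
\end{equation}
Those of \cite{Porter} correspond to $W_n=V_n$. The watermark must be visible
to the correlation test in the following sense.

\begin{asmp}\label{as:visible}
The averages $\avg{W_nC_nB_{n-1}}$ do not converge to $0$ as $i\to\infty$.
\end{asmp}

\begin{df}
An attack is \underline{persistent} if $\avg{\|v_n\|^2}$ does not converge to
$0$ in probability.
\end{df}
\noindent This includes every attack of non-zero asymptotic power in the sense
of \cite{Porter}, and also attacks whose power has no limit.

\begin{theorem}\label{thm:main}
Let the system \eqref{eq:x}--\eqref{eq:xhat} satisfy
Assumption~\ref{as:bounds}.

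\textup{(a)} If $v_n=0$ for all $n$, then
\begin{align}
 \plim F_i&=0,\tag{C1}\label{C1}\\
 \plim G_i&=I_r.\tag{C2}\label{C2}
\end{align}

\textup{(b)} Let Assumption~\ref{as:visible} hold as well, and let the attack
follow \eqref{eq:v}--\eqref{eq:xi}. Then \eqref{C1} and \eqref{C2} together
imply $\alpha=0$ and $\avg{\E\|v_n\|^2}\to0$. In particular, no persistent
attack of this form passes both tests.
\end{theorem}

For $W_n=V_n$, this is \cite[Theorem III.6]{Porter} under the visibility
condition used in its proof at \cite[(34)]{Porter}. For $W_n=I_r$,
Assumption~\ref{as:visible} follows from the printed condition
\cite[Assumption III.2]{Porter}, namely
\begin{equation}
 \lim_{i\to\infty}\avg{C_nB_{n-1}}\neq0.\label{eq:printed}
\end{equation}

\subsection{Intermediate Results}\label{sec:lemmas}
Let $\mathcal{F}_k$ be generated by the noise vectors with index less than
$k$, and write $\E_k=\E[\,\cdot\mid\mathcal{F}_k]$. The vectors
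$x_k,\hat x_k,\bar\delta_k,\hat\delta_k,\xi_k$ are $\mathcal{F}_k$-measurable.
By \eqref{eq:xi}, $\rms{\xi_{n+1}}\le\rho\rms{\xi_n}+c$, so $\xi_n$ is bounded
in $L^2$. The same holds for $\bar\delta_n$ by \eqref{eq:dbar}. For
$0\le k\le n$ we have $\E_k\xi_n=\AK_{(n-1,k)}\xi_k$ and
$\E_k\bar\delta_n=\AL_{(n-1,k)}\bar\delta_k$, whence
\begin{equation}
 \rms{\E_k\xi_n}+\rms{\E_k\bar\delta_n}\le c\rho^{n-k}.\label{eq:forget}
\end{equation}
The case $k=n$ and \eqref{eq:V} also give $\|V_n^{-1}\|\le c$.

The first lemma allows us to take expectations in the tests, for any value of
$\alpha$.

\begin{lm}\label{lm:means}
Consider \eqref{eq:x}--\eqref{eq:xi} under Assumption~\ref{as:bounds}. If
\eqref{C1} and \eqref{C2} hold, then $\E F_i\to0$ and $\E G_i\to I_r$.
\end{lm}
\begin{proof}(Lemma~\ref{lm:means})
Let $Q_i=\avg{\|V_ns_n\|^2+\|e_{n-1}\|^2}$. By \eqref{C2} and the law of large
numbers for the watermark, there is a constant $b$ with $\Prob(Q_i>b)\to0$.
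Now $Q_i$ is a finite sum of squares of centered Gaussian variables $g$, and
$\rms{g^2}=\sqrt3\,\E g^2$ by (F2). The triangle inequality, followed by the
Cauchy--Schwarz inequality on the event $\{Q_i>b\}$, gives
\begin{align*}
 \rms{Q_i}&\le\sqrt3\,\E Q_i\\
 &\le\sqrt3\,b+\sqrt{3\,\Prob(Q_i>b)}\;\rms{Q_i}.
\end{align*}
Each $\rms{Q_i}$ is finite, so $\rms{Q_i}\le2\sqrt3\,b$ for large $i$. We have
$\|G_i\|\le Q_i$, and $\|F_i\|\le cQ_i$ because $W_nV_n^{-1}$ is bounded. Both
statistics are therefore bounded in $L^2$, and (F3) applies to their entries.
\end{proof}

The second lemma bounds the power of the attack in terms of the power that it
adds to the residual.

\begin{lm}\label{lm:predict}
Consider \eqref{eq:x}--\eqref{eq:xi} under Assumption~\ref{as:bounds}, with
$\alpha=0$. For all integers $m,i\ge1$,
\begin{equation}
 \avg{\E\|v_n\|^2}\le c\rho^{2m}+c_m\avg{\E\|u_n\|^2}.\label{eq:predict}
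\end{equation}
\end{lm}
\begin{proof}(Lemma~\ref{lm:predict})
Equations \eqref{eq:dhat} and \eqref{eq:split} can be written as
\[
 \hat\delta_{n+1}=A_n\hat\delta_n+L_nu_n,\qquad v_n=C_n\hat\delta_n-u_n.
\]
Fix $n$ and iterate from time $k=\max\{n-m,0\}$ to obtain
\[
 v_n-C_nA_{(n-1,k)}\hat\delta_k
 =\sum_{j=k}^{n-1}C_nA_{(n-1,j+1)}L_ju_j-u_n.
\]
The matrices $A_j=\AL_j-L_jC_j$ are uniformly bounded and $n-k\le m$, so each
coefficient on the right has norm at most $c_m$. The vector subtracted on the
left is $\mathcal{F}_k$-measurable, so by (F1) it predicts $v_n$ no better
than $\E_kv_n$ does. Hence
\[
 \E\|v_n-\E_kv_n\|^2\le c_m\textstyle\sum_{j=k}^n\E\|u_j\|^2.
\]
On the other hand, $\E_kv_n=C_n\E_k\xi_n$ since $\alpha=0$. This vanishes if
$k=0$. Otherwise $n-k=m$, and its $L^2$ norm is at most $c\rho^m$ by
\eqref{eq:forget}. Adding the two orthogonal parts of $v_n$ yields
\[
 \E\|v_n\|^2\le c\rho^{2m}+c_m\textstyle\sum_{j=k}^n\E\|u_j\|^2.
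\]
Average over $n<i$. Each index $j$ occurs in at most $m+1$ of the sums, which
gives \eqref{eq:predict}.
\end{proof}

The guarantee now follows by computing the means of the two statistics.

\begin{proof}(Theorem~\ref{thm:main})
(a) Here $s_n=\bar s_n$, and the sequence $(\bar s_n)$ is independent of the
watermark. Thus $\E F_i=0$ and $\E G_i=I_r$. For $j<n$,
\[
 \E[\bar s_n\bar s_j^\T]=C_n\E[(\E_{j+1}\bar\delta_n)\bar s_j^\T],
\]
so \eqref{eq:forget} gives $\|\E[\bar s_n\bar s_j^\T]\|\le c\rho^{|n-j|}$ for
all $n,j$. The same covariance bound then holds for the stacked vectors
$(V_n\bar s_n,W_n\bar s_n,e_{n-1})$. Each entry of $F_i$ or $G_i$ has the form
$\avg{f_ng_n}$, where $f_n$ and $g_n$ are coordinates of this vector. By (F2),
\[
 \operatorname{Var}\avg{f_ng_n}
 \le\frac{c}{i^2}\sum_{n,j=0}^{i-1}\rho^{2|n-j|}\le\frac ci.
\]
Chebyshev's inequality gives \eqref{C1} and \eqref{C2}.

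(b) Suppose that both tests hold. By \eqref{eq:y} and \eqref{eq:v},
\[
 s_n=C_n\delta_n-\alpha C_nx_n-(1+\alpha)z_n-C_n\xi_n-\zeta_n.
\]
For $n\ge1$, the watermark $e_{n-1}$ does not enter $v_{n-1}$, so by
\eqref{eq:dbar}--\eqref{eq:dhat} it does not enter $\delta_n$. It enters $s_n$
only through the term $B_{n-1}e_{n-1}$ of $x_n$. Therefore
\begin{equation}
 \E F_i=-\alpha\avg{W_nC_nB_{n-1}}\Sigma_e.\label{eq:meanF}
\end{equation}
This tends to $0$ by Lemma~\ref{lm:means}. Since $\Sigma_e$ is invertible,
Assumption~\ref{as:visible} forces $\alpha=0$.

It follows that $u_n$ depends only on the noise sequences $\omega$ and
$\zeta$, and so is independent of $\bar s_n$. Consequently,
\[
 \operatorname{tr}\E G_i=r+\avg{\E\|V_nu_n\|^2}.
\]
Lemma~\ref{lm:means} and $\|V_n^{-1}\|\le c$ now give
$\avg{\E\|u_n\|^2}\to0$. Letting first $i\to\infty$ and then $m\to\infty$ in
\eqref{eq:predict} shows that $\avg{\E\|v_n\|^2}\to0$. By Markov's inequality,
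the attack is not persistent.
\end{proof}

\section{The Visibility Condition}\label{sec:example}
This section shows that the change of hypothesis cannot be omitted.
Equation~\eqref{eq:meanF} suggests how to defeat the normalized test: the
weights $V_n$ can turn a non-zero average into zero.

\begin{theorem}\label{thm:counter}
There is a scalar system satisfying \eqref{eq:printed} and all the other
hypotheses of \cite[Theorem III.6]{Porter}, together with a generalized replay
attack of asymptotic power $20$, for which \eqref{C1} and \eqref{C2} hold with
$W_n=V_n$.
\end{theorem}
\begin{proof}(Theorem~\ref{thm:counter})
Take $A_n=K_n=L_n=0$, $C_n=1$,
$\Sigma_e=\Sigma_{w,n}=\Sigma_{\omega,n}=1$, and $\alpha=-1$. Let
$\Sigma_{z,0}=\Sigma_{\zeta,0}=1$. For $n\ge1$, choose $B_{n-1}$,
$\Sigma_{z,n}$, and $\Sigma_{\zeta,n}$ as follows.
\[
\begin{array}{c|ccc|c}
 & B_{n-1}&\Sigma_{z,n}&\Sigma_{\zeta,n}&V_n\\ \hline
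 n\text{ odd}&-1&3&2&1/2\\
 n\text{ even}&2&15&11&1/4
\end{array}
\]
The last column follows from \eqref{eq:V} and $\bar\delta_n=-w_{n-1}$. All
coefficients are bounded, all noise variances are positive and bounded, and
$\AK_n=\AL_n=0$. Moreover, $\avg{C_nB_{n-1}}\to1/2$. Thus
\cite[Assumptions III.1--III.4]{Porter} hold.

For $n\ge1$ we have $\hat x_n=B_{n-1}e_{n-1}$ and
$y_n=\omega_{n-1}+\zeta_n$, so
\begin{align*}
 s_n&=B_{n-1}e_{n-1}-\omega_{n-1}-\zeta_n,\\
 v_n&=-s_n-w_{n-1}-z_n.
\end{align*}
The variance of $s_n$ is $4$ for odd $n$ and $16$ for even $n$. Hence
\[
 \E[(V_ns_n)^2]=1,\qquad \E[V_ns_ne_{n-1}]=(-1)^n/2,
\]
while $\E v_n^2$ alternates between $8$ and $32$. The Gaussian vectors
$(s_n,v_n,e_{n-1})$, $n\ge1$, are independent, and their laws have period two.
The law of large numbers, applied to each parity, gives $F_i\to0$, $G_i\to1$,
and $\avg{v_n^2}\to20$ almost surely.
\end{proof}

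The printed condition \eqref{eq:printed} does suffice for the original tests
if either $V_n$ or $C_nB_{n-1}$ converges. To see this, let $M\ne0$ be the
limit in \eqref{eq:printed}, and note that $V_n\succeq\gamma I_r$ for some
$\gamma>0$ because $V_n^{-1}$ is bounded. If $V_n\to V$, then
$\avg{V_nC_nB_{n-1}}\to VM\neq0$. If $C_nB_{n-1}\to M$, then
\[
 \liminf_{i\to\infty}\operatorname{tr}\big(M^\T\avg{V_nC_nB_{n-1}}\big)
 \ge\gamma\operatorname{tr}(M^\T M)>0.
\]
In both cases Assumption~\ref{as:visible} holds with $W_n=V_n$.

\section{Conclusion}
Under Assumptions~\ref{as:bounds} and~\ref{as:visible}, the detection of
persistent generalized replay attacks reduces to the means of the two test
statistics and one prediction inequality. The argument needs no stability of
the open-loop plant or of the attacked loop. The visibility condition should
be stated with the same weights as the correlation test, since otherwise a
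persistent attack can pass both tests.

\appendix[Statistical Background]
The proofs refer to the following standard facts.

\smallskip\noindent
\textbf{(F1)} Conditional expectation is an orthogonal projection. If
$X,Y\in L^2$ are random vectors and $Y$ is $\mathcal{F}_k$-measurable, then
\[
 \E\|X-Y\|^2=\E\|X-\E_kX\|^2+\E\|\E_kX-Y\|^2.
\]

\smallskip\noindent
\textbf{(F2)} For centered, jointly Gaussian scalars $f,g,f',g'$, the
Isserlis--Wick formula \cite[Chapter 1]{Janson} states that
\[
 \operatorname{Cov}(fg,f'g')=\E[ff']\,\E[gg']+\E[fg']\,\E[gf'].
\]
In particular, $\E g^4=3(\E g^2)^2$.

\smallskip\noindent
\textbf{(F3)} If scalars $X_i$ are bounded in $L^2$ and converge in
probability to a constant $a$, then $\E X_i\to a$. Indeed, for every
$\epsilon>0$,
\[
 \E|X_i-a|\le\epsilon+\rms{X_i-a}\,\Prob(|X_i-a|>\epsilon)^{1/2}.
\]

\end{document}
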